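# Sharp Excess Risk Bounds for Task-Specific Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In task-specific representation learning (TSRL), each of $U$ tasks learns its own representation from $n$ examples, and all tasks share a classifier with $E$ labels. Kar et al. (2018) bounded the excess risk by a representation cost growing as $\sqrt E$ and a classifier cost growing as $E$. For the same model we remove the first factor and replace the second by $\min\{E,\,1+\sqrt{E/U}\ln^{5/2}(2nU)\}$. With enough tasks, neither cost depends on the number of labels. For a linear or ReLU classifier over an arbitrary representation class, we prove a bound with no logarithm of $n$ or $U$. A lower bound for empirical risk minimization matches both of its complexity terms up to a universal constant.

## Introduction and Related Work

Named entity disambiguation has one multiclass task per mention string, and hence millions of tasks. For this setting, Kar et al. (2018) introduced TSRL, in which task $u$ predicts with $f\circ h_u$ and only $f$ is shared. Their excess risk bound adapts the analysis of (Maurer, Pontil, and Romera-Paredes 2016), which rests on a chain rule for Gaussian averages (Maurer 2016).

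Later work improved the two ingredients of that analysis separately. For composite classes, the chain rule of (Tripuraneni, Jordan, and Jin 2020) needs only the worst-case complexity of the outer class. However, it multiplies both costs by $\ln N$, where $N$ is the total sample size. (Chu and Raginsky 2023) avoid this logarithm, but pay for the uniform entropy of the outer class, which can grow with the representation dimension.

For multiclass learning on a *fixed* representation, (Lei et al. 2019) and (Foster and Rakhlin 2019) reduce the dependence on $E$ at the price of powers of $\ln N$. Very recently, Theorem 5.2 of (Optimal Rates 2027) removed these powers for maxima of $E$ linear functions of a unit weight vector. On $N$ fixed examples with feature vectors of norm at most one, the Gaussian average is $O(\sqrt{N\ln E})$.

Combining these results still leaves a factor $\ln(nU)$ on both costs. This matters in TSRL, because the representation cost does not decrease as tasks are added. For fixed $n$, the combined bound diverges as $U\to\infty$.

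**Our contributions:** For general classifiers, we show that the representation cost carries no factor depending on $E$ or $N$. The classifier cost also becomes independent of $E$ once $U\ge E\ln^5(2N)$. For linear and ReLU classifiers we determine the optimal order of both costs. The special case of a single fixed representation corresponds to the result of (Optimal Rates 2027), and we claim no novelty for it. What is new is that an arbitrary representation can be learned at the same time for only an additive cost.

The proofs use chaining with mutual information (Asadi, Abbe, and Verdú 2018). Related uses of Gaussian observations appear in (Appert and Catoni 2021; Zadik 2026). Refining both layers together follows (Chu and Raginsky 2023), and our successive projections are inspired by the interpolation method of (van Handel 2018).

## Methods

### Problem definition and notation

Task $u\in[U]$ supplies $n$ independent examples $(X_{ui},Y_{ui})\sim\mu_u$. The tasks are sampled independently, and $N=nU$. Let $\mathcal H$ be a class of maps into $\mathbb R^R$, and let $\mathcal F$ be a class of maps from $\mathbb R^R$ to score vectors. The task-averaged risk is
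$$\mathcal E_{\rm avg}(f,h_1,\dots,h_U)=\frac1U\sum_u\mathbb E_{(X,Y)\sim\mu_u}\,\ell_u(f(h_u(X)),Y).$$
Its infimum over $\mathcal F\times\mathcal H^U$ is $\mathcal E^*_{\rm avg}$. TSRL returns a minimizer of the corresponding empirical risk.

Task $u$ has a candidate set $\mathcal Y_u$ with $2\le|\mathcal Y_u|\le E$. Its loss is
$$\ell_u(g,c)=\psi\Big(\max_{e\in\mathcal Y_u\setminus\{c\}}g_e-g_c\Big),$$
where $\psi$ is 1-Lipschitz. The multiclass hinge loss has $\psi(t)=(1+t)_+$. As in the earlier analysis, we assume that the losses lie in $[0,1]$. This holds for the truncated hinge loss $\min\{1,(1+t)_+\}$. For losses in $[0,M]$, only the confidence terms below change, by a factor $M$.

For a bounded Euclidean set $A$, let $G(A)=\mathbb E\sup_{a\in A}\langle\gamma,a\rangle$, with $\gamma$ standard Gaussian. Put
$$T=\{(h_u(X_{ui}))_{u,i}:h_1,\dots,h_U\in\mathcal H\},\qquad \rho=\sup_{y\in T}\|y\|.$$
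Unmarked norms are Euclidean or Frobenius. The letters $C,c$ in bounds denote positive universal constants.

### Two classifier models

**General classifiers.** This is the model analyzed by (Kar et al. 2018). Here $0\in\mathcal H$ and $\mathcal F=\mathcal W^E$, where each $w\in\mathcal W$ is $L$-Lipschitz and $w(0)=0$. The complexity of $\mathcal W$ is measured by
$$Q=\sup_{y\ne y'\in(\mathbb R^R)^n}\frac{\mathbb E\sup_{w\in\mathcal W}\sum_{i=1}^n\gamma_i(w(y_i)-w(y_i'))}{\|y-y'\|}.$$

**Linear and ReLU classifiers.** Here $f(z)_e=\sigma(\langle W_e,z\rangle)$ for a fixed nondecreasing 1-Lipschitz $\sigma$. The matrix $W$ satisfies $\max_e\|W_e\|\le L$ and $\|W\|\le B$. The total number of labels may exceed $E$. The ReLU layer used by Kar et al. has this form, with $L=B$.

### The earlier bound

Theorem 5 of (Kar et al. 2018) bounds the excess risk, with probability $1-\delta$, by
$$C\sqrt E\,\frac{L\,G(T)}{nU}+CE\,\frac{Q\rho}{n\sqrt U}+\sqrt{\frac{9\ln(4/\delta)}{nU}}.\tag{1}$$

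Their set $\mathcal H(\bar X)$ must be read as $T$, with one representation per task. To see this, take $E=2$, inputs uniform on $2n$ points, and true label 1. Let $\mathcal H$ consist of $0$ and all maps $(1,\mathbf 1_A)$, and let $\mathcal W$ consist of the two coordinate maps. Choosing $A$ in each task to be its unsampled points gives an empirical minimizer with excess risk at least $1/2$. Evaluating (1) with a single common $h$ would instead give $O(U^{-1/2}+n^{-1/2})$.

## Analysis

We start from a standard inequality (Maurer, Pontil, and Romera-Paredes 2016).

**Theorem 1.** *Let $\mathcal S\subset[0,1]^N$ be the set of loss vectors of $\mathcal F\times\mathcal H^U$ on the sample. With probability at least $1-\delta$, the risk of every predictor exceeds its empirical risk by at most $\sqrt{2\pi}\,G(\mathcal S)/N+\sqrt{9\ln(2/\delta)/(2N)}$.*

The main step is the following pair of chain rules, proved in the appendix. Write
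$$\chi=\min\Big\{E,\ 1+\sqrt{E/U}\,\ln^{5/2}(2N)\Big\}.$$

**Theorem 2.** *Let $T\subset(\mathbb R^R)^N$ be any bounded set, and let $\rho=\sup_{y\in T}\|y\|$.*

*(a) Let $0\in T$, let $\mathcal W$ be as above, and let $\phi_1,\dots,\phi_N:\mathbb R^E\to\mathbb R$ be 1-Lipschitz for $\|\cdot\|_\infty$. Then*
$$G\big(\{(\phi_i(f(y_i)))_i:f\in\mathcal W^E,\ y\in T\}\big)\le C\big(L\,G(T)+\chi Q\rho\sqrt U\big).$$

*(b) Let $J_1,\dots,J_N$ be nonempty label sets of size at most $E$. Then*
$$G\Big(\Big\{\big(\max_{e\in J_i}\langle W_e,y_i\rangle\big)_i:\max_e\|W_e\|\le L,\ \|W\|\le B,\ y\in T\Big\}\Big)\le C\big(L\,G(T)+B\rho\sqrt{\ln 2E}\big).$$

This yields our main result.

**Theorem 3.** *With probability at least $1-\delta$, every empirical risk minimizer satisfies*
$$\mathcal E_{\rm avg}(\hat f,\hat h_1,\dots,\hat h_U)-\mathcal E^*_{\rm avg}\le C\,\frac{L\,G(T)}{nU}+C\,\Gamma+\sqrt{\frac{9\ln(4/\delta)}{nU}},$$
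*where*

*(a) $\Gamma=\chi\,\dfrac{Q\rho}{n\sqrt U}$ for general classifiers, and*

*(b) $\Gamma=\dfrac{B\rho\sqrt{\ln 2E}}{nU}$ for linear and ReLU classifiers.*

*The same expression bounds risk minus empirical risk, uniformly over $\mathcal F\times\mathcal H^U$.*

*Proof.* In case (a), the loss is 2-Lipschitz for $\|\cdot\|_\infty$, so Theorem 2(a) bounds $G(\mathcal S)$.

In case (b), let $V_i$ be the largest linear score of a wrong candidate on example $i$, and let $\tilde V_i$ be the linear score of the true label. Since $\sigma$ is nondecreasing, the loss is $\psi(\sigma(V_i)-\sigma(\tilde V_i))$. This is $\sqrt2$-Lipschitz in $(V_i,\tilde V_i)$. By the Sudakov–Fernique inequality, $G(\mathcal S)$ is at most $\sqrt2$ times the sum of two averages covered by Theorem 2(b).

Apply Theorem 1 with $\delta/2$. For the excess risk, also apply Hoeffding's inequality, with failure probability $\delta/2$, to a fixed predictor of nearly minimal risk. The two confidence terms sum to at most $\sqrt{8\ln(4/\delta)/N}$. The remaining slack absorbs the suboptimality of that predictor. □

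Since $\chi\le E$, Theorem 3(a) improves (1) term by term, up to universal constants. The table compares orders of growth when $\|h(x)\|\le1$. Its second and fourth rows use the chain rule of (Tripuraneni, Jordan, and Jin 2020).

| Classifier | Bound | Factor on $L\,G(T)/N$ | Classifier cost |
|---|---|---|---|
| General | (Kar et al. 2018) | $\sqrt E$ | $EQ/\sqrt n$ |
| General | via (Foster and Rakhlin 2019) | $\ln N$ | $\mathrm{polylog}(N)\sqrt E\,Q/\sqrt n$ |
| General | **Theorem 3(a)** | $1$ | $\chi Q/\sqrt n$ |
| Linear, ReLU | via (Optimal Rates 2027) | $\ln N$ | $\ln N\cdot B\sqrt{\ln E/N}$ |
| Linear, ReLU | **Theorem 3(b)** | $1$ | $B\sqrt{\ln E/N}$ |

The next result, also proved in the appendix, limits further improvement.

**Theorem 4.** *Let $E\ge8$, $N\ge E\log_2^2E$, $8\le L\le B\le L\sqrt E$ and $0\le\beta\le1$. For the truncated hinge loss, there are task distributions and classes with the following properties on every sample.*

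*(a) We have $\rho\le\sqrt N$ and $G(T)\le\beta N$. Some empirical minimizer over linear, or over ReLU, classifiers has excess risk at least*
$$c\min\{1,\ L\beta+B\sqrt{\ln E/N}\}.$$

*(b) Suppose also that $\beta\ge n^{-1/2}$ and $0\le\lambda\le L$. There is a general model with Lipschitz constant $2L$, $Q\le L+\lambda\sqrt n$, $\rho\le\sqrt N$ and $G(T)\le2\beta N$, in which some empirical minimizer has excess risk at least*
$$c\min\{1,\ L\beta+\lambda+L\sqrt{E\ln E/N}\}.$$

In these ranges, for fixed $\delta$, Theorem 3(b) is therefore optimal up to a constant. So is Theorem 3(a) when $U\ge E\ln^5(2N)$. Taking $\lambda=0$ shows that the term $\sqrt{E/U}$ in $\chi$ is also necessary.

## Conclusion

The representation cost of TSRL does not grow with the number of labels. For linear and ReLU classifiers, Theorems 3 and 4 settle the worst-case order of both costs. For general classifiers with few tasks, a gap of at most $\ln^{5/2}(2N)$ remains on our examples. The lower bounds concern the worst empirical minimizer, which is the object bounded by (1). They do not exclude better rates for other algorithms.

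## Appendix

### Chaining by observations

It suffices to bound $G(V(\Theta))$ for finite parameter sets $\Theta$, where $V:\Theta\to\mathbb R^N$ is the map in Theorem 2. Let $\theta=\theta(\gamma)$ maximize $\langle\gamma,V(\theta)\rangle$, and write $V=V(\theta)$.

In steps $s=1,\dots,S$ we reveal functions of $\theta$ and of auxiliary noise independent of $\gamma$. Let $\mathscr A_s$ be the σ-field generated after step $s$, with $\mathscr A_0$ trivial. With $H$ denoting Shannon entropy, put
$$I_s=H(\theta\mid\mathscr A_{s-1})-H(\theta\mid\mathscr A_s),\qquad v_s^2=\mathbb E\|V-\mathbb E[V\mid\mathscr A_s]\|^2.$$
Throughout, $t_s=2^{-s}$ and $\eta_s=\eta t_s^2$, where $\eta>0$ is a parameter.

**Lemma 5.** $\displaystyle G(V(\Theta))\le\eta_SN+2\sum_{s=1}^S\eta_sI_s+2\sum_{s=0}^S v_s^2/\eta_s.$

*Proof.* A law with mean $m$ has relative entropy at least $\|m\|^2/2$ with respect to the standard Gaussian. The observations depend on $\gamma$ only through $\theta$. Hence $\mathbb E\|\mathbb E[\gamma\mid\mathscr A_s]\|^2\le2\sum_{k\le s}I_k$. Expanding $V$ in martingale increments and using Cauchy–Schwarz gives
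$$\mathbb E\langle\gamma,V\rangle\le\sqrt N\,v_S+\sum_{s=1}^S\Big(2\sum_{k\le s}I_k\Big)^{1/2}v_{s-1}.$$
The first term is at most $\eta_SN+v_S^2/\eta_S$. The $s$th summand is at most $\eta_s\sum_{k\le s}I_k+2v_{s-1}^2/\eta_{s-1}$. Sum the geometric series. □

We bound the information in an observation by two rules.

**(R1)** A *code* is a probability $\nu$ on a countable set, and $\mathrm{len}=-\ln\nu$. Revealing a discrete variable $O$ costs at most $\mathbb E\,\mathrm{len}(O)$, for any code determined by earlier observations.

**(R2)** Let $x$ be a function of $\theta$ and earlier observations, lying in a set $K$ determined by those observations. Revealing $x+g$, with $g$ a fresh standard Gaussian, costs at most $\mathbb E\,G(K)$.

For (R2), condition on the past, so that $x$ ranges over a finite set $K_0\subset K$. Let $\varphi$ be the Gaussian density. Using the reference density proportional to $\max_{x\in K_0}\varphi(\cdot-x)$ bounds the information by
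$$\ln\int\max_{x\in K_0}\varphi(z-x)\,dz=\ln\mathbb E\exp\max_{x\in K_0}\big(\langle x,g\rangle-\|x\|^2/2\big)\le G(K_0).$$
The last step is the inequality of (Vitale 1996). Its coding interpretation is developed in (Mourtada 2023).

**Lemma 6.** *Let $A$ be a Euclidean set with $\sup_{y\in A}\|y\|\le\rho$, and let $\lambda,\eta>0$. There is a code such that every $y\in A$ has approximations $y^0=0,y^1,y^2,\ldots\in A\cup\{0\}$ satisfying*
$$\sum_{s\ge1}\Big[\eta_s(\mathrm{len}(y^s)-3)_++\lambda^2\|y-y^s\|^2/\eta_s\Big]\le C\lambda\,G(A).$$
*The successive nonzero increments $z^1,z^2,\dots$ of this sequence satisfy $\|z^j\|\le3\cdot2^{-j}\rho$.*

We write $y^s=\sum_{j\le j(s)}z^j$, where $j(s)\le s$.

*Proof.* The majorizing measure theorem (Talagrand 2014) gives sets $A_k\subset A$ with $|A_k|\le2^{2^k}$ such that, for all $y\in A$,
$$\sum_{k\ge0}2^{k/2}d_k\le C\,G(A),\qquad d_k=\mathrm{dist}(y,A_k).$$
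The code puts mass $1/2$ at $0$ and spreads mass $2^{-k-2}$ uniformly over each $A_k$.

Let $k_s$ be the least $k$ with $\lambda d_k\le\eta_s2^{k/2}$. It is nondecreasing in $s$. If $d_{k_s}\le\frac12\|y-y^{s-1}\|$, let $y^s$ be a nearest point of $A_{k_s}$. Otherwise let $y^s=y^{s-1}$. Every change at least halves the distance to $y$, which proves the increment bound. Moreover $\|y-y^s\|\le2d_{k_s}$ and $\mathrm{len}(y^s)\le C2^{k_s}$, with $\mathrm{len}(y^s)\le3$ when $k_s=0$.

On the steps with $k_s=k$ we have $\eta_s\ge\lambda d_k2^{-k/2}$. Their error terms therefore sum to at most $C\lambda2^{k/2}d_k$. If $k\ge1$, we also have $\eta_s<\lambda d_{k-1}2^{-(k-1)/2}$, so their length terms sum to at most $C\lambda2^{k/2}d_{k-1}$. Sum over $k$. □

### Proof of Theorem 2(a)

Here $\theta=(f,y)$. We may assume $L\rho>0$. Take $\eta=L\rho$, which is at most $\sqrt{2\pi}\,L\,G(T)$ because $0\in T$. Also $v_0\le L\rho$.

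At step $s$, reveal the approximation $y^s$ of Lemma 6, with $\lambda=L$. Replacing $y$ by $y^s$ changes $V$ by at most $L\|y-y^s\|$, because each $\phi_i$ is Lipschitz for $\|\cdot\|_\infty$. These observations and errors contribute at most $CL\,G(T)$ to Lemma 5. We now approximate $f(y^s)=(f(y_i^s))_i$ in two ways, one for each branch of $\chi$.

**The factor $E$.** Let $c^j=z^1+\dots+z^j$ and $d^j=f(c^j)-f(c^{j-1})$, so that $f(y^s)=\sum_{j\le j(s)}d^j$. Once $z^j$ is revealed, $d^j$ lies in the known set
$$A_j=\{f'(c^j)-f'(c^{j-1}):f'\in\mathcal W^E\}.$$
Splitting the coordinates by label and into $U$ blocks of size $n$ gives
$$G(A_j)\le EQ\sqrt U\|z^j\|\le3\cdot2^{-j}EQ\rho\sqrt U.$$

Apply Lemma 6 to $A_j$ with $\lambda=2^{j/2}$. At step $s$, reveal the approximations $d^{j,s}$ for all $j\le j(s)$. The squared Euclidean error in $f(y^s)$ is at most $\sum_{j\le j(s)}2^j\|d^j-d^{j,s}\|^2$. The additional contribution to the sums in Lemma 5 is thus at most
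$$C\sum_s s\eta_s+C\sum_j2^{j/2}2^{-j}EQ\rho\sqrt U\le C(\eta+EQ\rho\sqrt U).$$
Letting $S\to\infty$ proves the first branch.

**The factor $1+\sqrt{E/U}\,\Lambda^{5/2}$, where $\Lambda=\ln(2N)$.** By the first branch we may assume $Q>0$. We pass through shattering, as in (Srebro, Sridharan, and Tewari 2010; Foster and Rakhlin 2019). We use Lemma 3.5 of (Alon et al. 1997) in the following form. If a subset of $[0,1]^N$ shatters at most $d$ coordinates with margin $\epsilon/4$, where $0<\epsilon<1$, then it has a sup-norm $\epsilon$-cover of log-size at most $C(d+1)\ln^2(2N/\epsilon)$.

Fix $z$ with $\|z\|\le\rho$. Let $b_i$ be the least number of the form $2^k\rho/\sqrt N$, with $k\ge0$, that is at least $\|z_i\|$. Then $\sum_ib_i^2\le5\rho^2$, and the $b_i$ take at most $C\Lambda$ values. For each value $b$, consider the class $\{(w(z_i)/b)_{i:b_i=b}:w\in\mathcal W\}$.

By the definition of $Q$, this class has Gaussian average at most $Q\sqrt d$ on any $d\le n$ coordinates. Taking $d=1$ shows that each coordinate ranges over an interval of length at most $\sqrt{2\pi}Q<3Q$. Shattering $d\le n$ coordinates with margin $\epsilon/4$ forces $\sqrt{2/\pi}\,d\epsilon/4\le Q\sqrt d$, that is, $d\le8\pi Q^2/\epsilon^2$. For $\epsilon\ge6Q/\sqrt n$ this bound is below $n$, so it holds for every shattered set.

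For such $\epsilon$, take the product of the covers over the values $b$. It approximates every $(w(z_i))_i$ within $\min\{\epsilon,3Q\}b_i$ in coordinate $i$. Its log-size is at most $C\Lambda^3Q^2/\epsilon^2$, and one point suffices if $\epsilon\ge3Q$.

Set
$$\eta_*=\frac{Q\rho}{\sqrt{E\Lambda^3}},\qquad\epsilon_s=Q\max\{6/\sqrt n,\ \sqrt{\eta_s/\eta_*}\}.$$
Let $S$ be the least $s\ge1$ with $\eta_s\le Q\rho/\sqrt{nN}$. Cauchy–Schwarz gives $Q\le L\sqrt n$, so $\eta_S\ge Q\rho/(4\sqrt{nN})$.

At step $s$, reveal a cover point for each of the $E$ labels, using $z=y^s$ and $\epsilon=\epsilon_s$. Only steps with $\eta_s<9\eta_*$ cost information, and there are at most $C\Lambda$ of them. The error in $V$ is at most $\sqrt5\rho\min\{\epsilon_s,3Q\}$. The additional contribution to Lemma 5 is at most
$$\eta_SN+CE\Lambda^4\eta_*+CQ^2\rho^2\Big(\frac1{n\eta_S}+\frac\Lambda{\eta_*}\Big)\le CQ\rho\big(\sqrt U+\sqrt E\Lambda^{5/2}\big).\qquad\square$$

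### Proof of Theorem 2(b)

The next lemma disposes of each direction in weight space at all but $O(\ln E)$ scales.

**Lemma 7.** *Let $a_{ie}$ be finitely many Euclidean vectors with $\sum\|a_{ie}\|^2\le9E\kappa^2$, where $0<\kappa\le1$. There are orthogonal projections $P_s$, discrete-valued maps $\mathrm{rd}_s$ and codes such that, whenever $\|W\|\le1$,*

1. $\sum_sP_s\preceq\log_2(2E)\,I$;
2. $\sum_st_s^{-2}\sum_{i,e}\langle a_{ie},W-P_sW-\mathrm{rd}_s(W)\rangle^2\le C\kappa$;
3. $\sum_st_s^2\,\mathrm{len}(\mathrm{rd}_s(W))\le C\kappa^{3/4}$.

*Proof.* Diagonalize $\kappa^{-1}\sum a_{ie}a_{ie}^\top$. Its eigenvalues satisfy $\sum_k\lambda_k\le9E\kappa$. Let $w_k$ be the coordinates of $W$ in the eigenbasis.

Let $P_s$ keep the coordinates with $t_s^2<\lambda_k\le E^2t_s^2$, which gives item 1. Let $\mathrm{rd}_s$ round each coordinate with $\lambda_k>E^2t_s^2$ to the nearest multiple of $t_s^2/\sqrt{\lambda_k}$, and set the others to zero. The sum in item 2 is at most
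$$\kappa\sum_k\Big[\sum_{s:\,t_s^2\ge\lambda_k}\frac{\lambda_kw_k^2}{t_s^2}+\sum_{s:\,t_s^2<\lambda_k/E^2}t_s^2\Big]\le\frac43\kappa\sum_k\Big(w_k^2+\frac{\lambda_k}{E^2}\Big)\le C\kappa.$$
Code each rounded coordinate by its integer multiplier $m$, with probability proportional to $(1+|m|)^{-2}$. Its length is at most $C(1+|w_k|^{1/2}\lambda_k^{1/4}/t_s)$. The sum in item 3 is then at most $C\sum_k(\lambda_k/E^2+|w_k|^{1/2}\lambda_k^{3/4}/E)$. By Hölder's inequality this is at most $C\kappa^{3/4}$. □

Rescale so that $B=\rho=1$, and take $\eta=\sqrt{\ln2E}$. Write $\theta=(W,y)$. Let $e_i=e_i(\theta)\in J_i$ be a label attaining the maximum $V_i$, called the *winner*. Choose $S$ with $\eta_S(N+\ln|\Theta|)\le\eta$. At step $S$ we reveal $\theta$.

**Step 1: the observations.** Apply Lemma 6 to $T$ with $\lambda=L$. For $e\in J_i$, let $a^j_{ie}$ be the matrix with row $e$ equal to $z_i^j$ and all other rows zero. For each $j$, Lemma 7 with $\kappa=2^{-j}$ gives $P_s^j$ and $\mathrm{rd}^j_s$.

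At step $s<S$, first reveal $y^s$, and then $\mathrm{rd}^j_s(W)$ for $j\le j(s)$. Call the resulting σ-field $\mathscr B_s$, and let $p_{i,s}$ be the law of $e_i$ given $\mathscr B_s$. Define the $\mathscr B_s$-measurable objects
$$m^s_{ie}=\sum_{j\le j(s)}P_s^ja^j_{ie},\qquad\rho_{i,s}=\sum_{j\le j(s)}\|z_i^j\|,\qquad\tau_s=\sum_{i,e}p_{i,s}(e)\|m^s_{ie}\|^2,$$
$$F_s(x)=\sum_i4\rho_{i,s}^2\ln\sum_ep_{i,s}(e)\exp\frac{\langle m^s_{ie},x\rangle^2}{4\rho_{i,s}^2},\qquad K_s=\{x:F_s(x)\le2\tau_s\}.$$
Terms with $\rho_{i,s}=0$ are omitted. The function $F_s$ is nonnegative, even and convex, and $F_s(0)=0$.

We have $\|m^s_{ie}\|\le\rho_{i,s}$. For $\xi\sim N(0,a)$ with $a\le1$, we also have $\mathbb Ee^{\xi^2/4}=(1-a/2)^{-1/2}\le1+a/2$. Jensen's inequality therefore gives, for an independent standard Gaussian $g$,
$$\mathbb E_gF_s(g)\le2\tau_s.\tag{2}$$
If $\tau_s>0$, convexity gives $g\in(1+F_s(g)/(2\tau_s))K_s$. Hence the polar set satisfies $G(K_s^\circ)\le2$. If $\tau_s=0$, then $F_s\equiv0$ and $K_s^\circ=\{0\}$, so the same bound holds.

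Put $r_0=W$, and let $r_s$ be the nearest point to $r_{s-1}$ in $t_sK_s$. The projection property gives
$$\alpha_s:=\langle r_{s-1}-r_s,r_s\rangle=\sup_{x\in t_sK_s}\langle r_{s-1}-r_s,x\rangle\ge0.$$
Since $\|r_{s-1}\|^2\ge\|r_s\|^2+2\alpha_s$, we have $\sum_s\alpha_s\le1/2$. With $b_s=1+\lfloor\alpha_s/t_s^2\rfloor$, it follows that
$$r_{s-1}-r_s\in b_st_sK_s^\circ,\qquad\sum_sb_st_s^2\le1.\tag{3}$$
Complete step $s$ by revealing $b_s$, and then
$$Z_s=(W-r_s)/t_s+g_s,$$
where $g_s$ is a fresh standard Gaussian matrix.

**Step 2: the information cost.** Code $b_s$ with probabilities $2^{-b}$, $b\ge1$. By (3), the vector $(W-r_s)/t_s$ lies in the known set $\sum_{k\le s}(b_kt_k/t_s)K_k^\circ$. By (R2), $Z_s$ costs at most $2\,\mathbb E\sum_{k\le s}b_kt_k/t_s$. Moreover,
$$\sum_st_s^2\sum_{k\le s}b_kt_k/t_s\le2\sum_kb_kt_k^2\le2.$$
Combining this with (3), Lemma 6, item 3 of Lemma 7 summed over $j$, and the choice of $S$, we obtain
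$$\sum_{s\le S}\eta_sI_s\le C(\eta+L\,G(T)).\tag{4}$$

**Step 3: the error at a label drawn from the posterior.** Let $\hat W^s=\mathbb E[W\mid\mathscr A_s]$, and let $q_{i,k}$ be the law of $e_i$ given $\mathscr A_k$. For $1\le s<S$ and $k\in\{s,s+1\}$, put
$$D_{s,k}^2=\mathbb E\sum_{i,e}q_{i,k}(e)\langle(W-\hat W^s)_e,y_i^s\rangle^2.$$
We claim that
$$\sum_{1\le s<S}t_s^{-2}(D_{s,s}^2+D_{s,s+1}^2)\le C\ln2E.\tag{5}$$

Set $x_s=(W-\hat W^s)/(4t_s)$ and $\zeta^s_{ie}=\sum_{j\le j(s)}\langle a^j_{ie},W-P^j_sW-\mathrm{rd}^j_s(W)\rangle$. The rounded values have been revealed, so
$$\langle(W-\hat W^s)_e,y_i^s\rangle=4t_s\langle m^s_{ie},x_s\rangle+\big(\zeta^s_{ie}-\mathbb E[\zeta^s_{ie}\mid\mathscr A_s]\big).$$
Item 2 of Lemma 7 and Minkowski's inequality in $j$ give $\sum_st_s^{-2}\sum_{i,e}(\zeta^s_{ie})^2\le C$. Since $q_{i,k}(e)\le1$, the second term contributes at most $C$ to (5).

For the first term, note that $Z_s$ is $\mathscr A_s$-measurable. Therefore
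$$x_s=\tfrac14\big(r_s/t_s-g_s-\mathbb E[r_s/t_s\mid\mathscr A_s]+\mathbb E[g_s\mid\mathscr A_s]\big).$$
Convexity, evenness, $r_s/t_s\in K_s$ and (2) imply $\mathbb EF_s(x_s)\le2\,\mathbb E\tau_s$. The variational inequality $\sum_eq(e)a_e\le\mathrm{KL}(q\|p)+\ln\sum_ep(e)e^{a_e}$ then gives
$$\mathbb E\sum_{i,e}q_{i,k}(e)\langle m^s_{ie},x_s\rangle^2\le2\,\mathbb E\tau_s+4\,\mathbb E\sum_i\rho_{i,s}^2\,\mathrm{KL}(q_{i,k}\|p_{i,s}).\tag{6}$$

We sum the two terms of (6) over $s$. First, $\mathbb E\tau_s=\mathbb E\sum_i\|m^s_{ie_i}\|^2$. The winners do not depend on $s$, so item 1 of Lemma 7 yields
$$\Big(\sum_{s,i}\|m^s_{ie_i}\|^2\Big)^{1/2}\le\sum_j\Big(\sum_{s,i}\|P^j_sa^j_{ie_i}\|^2\Big)^{1/2}\le3\sqrt{\log_22E}.$$

Second, let $H_{i,s}\in[0,\ln E]$ be the entropy of $p_{i,s}$. For $s\ge S$, put $\mathscr B_s=\mathscr A_S$ and $H_{i,s}=0$. Since $\mathscr B_s\subset\mathscr A_k\subset\mathscr B_{s+2}$,
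$$\mathbb E[\mathrm{KL}(q_{i,k}\|p_{i,s})\mid\mathscr B_s]\le\mathbb E[H_{i,s}-H_{i,s+2}\mid\mathscr B_s].$$
The weights $\rho_{i,s}$ are $\mathscr B_s$-measurable and nondecreasing, with $\rho_{i,0}=0$. Summation by parts gives
$$\sum_{1\le s<S}\rho_{i,s}^2(H_{i,s}-H_{i,s+2})=\sum_{1\le s<S}(\rho_{i,s}^2-\rho_{i,s-1}^2)(H_{i,s}+H_{i,s+1})\le2\rho_{i,S-1}^2\ln E.$$
Finally, $\sum_i\rho_{i,S-1}^2\le(\sum_j\|z^j\|)^2\le9$. This proves (5).

**Step 4: the error at the winner.** Put
$$\epsilon_s^2=\mathbb E\|y-y^s\|^2,\qquad\omega_s^2=\mathbb E\sum_i\langle(W-\hat W^s)_{e_i},y_i\rangle^2.$$
Conditioning on $\mathscr A_{s+1}$ and using Jensen's inequality gives
$$\mathbb E\sum_i\langle(\hat W^{s+1}-\hat W^s)_{e_i},y_i^s\rangle^2\le D_{s,s+1}^2.$$
Every row of every $\hat W^s$ has norm at most $L$. Hence $\omega_s\le\omega_{s+1}+D_{s,s+1}+2L\epsilon_s$. Since $\omega_S=0$, iterating and applying Young's convolution inequality gives
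$$\sum_{1\le s<S}t_s^{-2}\omega_s^2\le4\sum_{1\le s<S}t_s^{-2}(D_{s,s+1}+2L\epsilon_s)^2.\tag{7}$$

**Step 5: the variance of the maximum.** Let $(W',y')$ be a conditionally independent copy of $\theta$ given $\mathscr A_s$, with vector of maxima $V'$. By symmetry, $v_s^2=\mathbb E\sum_i(V_i-V_i')_+^2$. Since $V_i'\ge\langle W'_{e_i},y_i'\rangle$,
$$V_i-V_i'\le\langle(W-\hat W^s)_{e_i},y_i\rangle-\langle(W'-\hat W^s)_{e_i},y_i^s\rangle+\langle\hat W^s_{e_i},y_i-y_i^s\rangle-\langle W'_{e_i},y_i'-y_i^s\rangle.$$
Measure each term in the norm $(\mathbb E\sum_i(\cdot)^2)^{1/2}$. The first has norm $\omega_s$. The second has norm $D_{s,s}$, because $e_i$ and $W'$ are conditionally independent. Each of the last two has norm at most $L\epsilon_s$. Thus $v_s\le\omega_s+D_{s,s}+2L\epsilon_s$.

Also $v_0\le1$ and $v_S=0$. By (5), (7) and Lemma 6,
$$\sum_{s=0}^Sv_s^2/\eta_s\le C\big(\ln(2E)/\eta+L\,G(T)\big).$$
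Together with (4) and Lemma 5, this gives $G(V(\Theta))\le C(L\,G(T)+\sqrt{\ln2E})$. Undo the rescaling. □

### Proof of Theorem 4

We use a minimizer that errs on all unsampled points, as in (Daniely et al. 2015). It is encoded with the rectangle decomposition of (Lupanov 1956).

Put $m=\lfloor\log_2E\rfloor-2$ and $q=\lceil2N/m\rceil$. Then $E/8<2^m\le E/4$ and $m2^m\le q\le3N/m$. Every task has all $E$ labels as candidates, inputs uniform on $\mathcal X=[m]\times[q]$, and true label 1. Let $\mathcal H$ consist of the maps
$$h_A(a,b)=\tfrac12\big(1,\ \mathbf e_a,\ \mathbf e_b,\ \beta\mathbf 1_A(a,b)\big),\qquad A\subset\mathcal X,$$
where $\mathbf e_a\in\mathbb R^m$ and $\mathbf e_b\in\mathbb R^q$ are basis vectors. Then $\rho\le\sqrt N$. Only the last coordinate depends on $A$, so $G(T)\le\beta N$.

(a) Let $A$ be the set of points sampled by no task. It has probability at least $1/2$. Use $h_A$ in all tasks, and set $\epsilon=\min\{1,\frac B{17}\sqrt{m/N}\}$.

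Call $\{a:(a,b)\in A\}$ the pattern of $b$. Partition $[q]$ into groups that have a common pattern and size at most $\lceil q/2^m\rceil$. At most $2^{m+1}\le E/2$ groups are needed. Give each group $J$, with pattern $P$, its own label outside $\{1,2,3\}$ and the row $2\epsilon(0,\mathbf 1_P,\mathbf 1_J,0)$. This row has squared norm at most
$$12\epsilon^2q/2^m\le288\,\epsilon^2N/(mE)\le B^2/E\le L^2.$$
Its score is $\epsilon(\mathbf 1_P(a)+\mathbf 1_J(b))$. The largest group score is therefore $2\epsilon$ on $A$ and $\epsilon$ off $A$.

Give label 1 the row $(2+2\epsilon,0,0,0)$, label 2 the row $(0,0,0,L/2)$, and all remaining labels the zero row. The two new nonzero rows have norm at most $L/2$, so $\|W\|\le B$. All scores are nonnegative, so a ReLU leaves them unchanged.

Label 1 scores $1+\epsilon$. The loss is zero off $A$, so this predictor is an empirical minimizer. On $A$ the loss is $\min\{1,\max\{2\epsilon,L\beta/4\}-\epsilon\}$. Keeping only the first row gives risk zero. Since $m\ge\frac14\log_2E$, the bound follows.

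(b) Add $0$ to $\mathcal H$. This increases $G(T)$ by at most $U\sqrt n\le\beta N$. Let $\mathcal W$ consist of all sums of a linear function of norm at most $L$ and a $\lambda$-Lipschitz function vanishing at $0$. These functions are $2L$-Lipschitz, and Cauchy–Schwarz gives $Q\le L+\lambda\sqrt n$.

Use the linear predictor of part (a) with $B=L\sqrt E$, and give label 3 the score
$$z\mapsto\lambda\,\mathrm{dist}\big(z,\{0\}\cup h_A(\mathcal X\setminus A)\big).$$
This score vanishes on the sample and is at least $\lambda/2$ on $h_A(A)$. The predictor remains an empirical minimizer. Its loss on $A$ is at least $\min\{1,\max\{2\epsilon,L\beta/4,\lambda/2\}-\epsilon\}$, which gives the bound. □
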